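# Optimal Multiprocessor Scheduling of Sporadic Tasks with a Constant Number of Preemptions per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one processor, a feasible real-time task system can be scheduled with at most one preemption per job on average. On $m$ fully utilized processors, the best known guarantee is $O(\log m)$ per job, and it does not cover sporadic releases. We give a deterministic online scheduler that meets every deadline of any sporadic implicit-deadline system with utilization at most $m$. It makes $O(1)$ preemptions and migrations per job, amortized over any time interval. The scheduler adapts the merge and complement steps of a recent fixed-size sampler for private synthetic data. These steps move almost all rates into $[1/3,2/3]$, which lets us split the system into independent clusters of bounded size without losing capacity. For periodic tasks we obtain $2+\varepsilon$ preemptions per job. We also show that any feasible set of $J$ jobs with known release times and deadlines needs at most $2J-1$ preemptions, which answers a question of Baptiste et al. (2007).

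## 1. Introduction

Real-time systems run recurring tasks whose jobs must finish by hard deadlines. A scheduler for such tasks is called *optimal* if it meets all deadlines of every feasible system. On one processor, earliest-deadline-first (EDF) is optimal (Liu and Layland, 1973), and it preempts only when a job arrives.

Optimal schedulers also exist for $m$ processors (Baruah et al., 1996), but they preempt far more often. Since preemptions and migrations consume processor time, much later work seeks the fewest preemptions compatible with a given utilization (Bletsas and Andersson, 2011). At full utilization, the best guarantee we know of is the $O(\log m)$ preemptions per job of RUN (Regnier et al., 2011). RUN requires each task to release its next job exactly at the previous deadline. We therefore ask:

> *Can an optimal multiprocessor scheduler make only a constant number of preemptions per job, even when release times are unknown?*

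The standard approaches meet three obstacles. First, giving every job its proportional share between consecutive deadlines makes one deadline disturb all processors. Second, using coarser time slots avoids this but gives up some utilization. Third, arranging tasks in a tree, as RUN does, confines a deadline to one path, but the cost then grows with the depth of the tree.

We answer the question affirmatively. Our starting point is the unbiased sampler of Alim et al. (2024), designed to round the edge weights of a synthetic relational database. It selects exactly $m$ items with prescribed probabilities. To do so, it *merges* items into groups of mass at most one, passes to the *complement* by deciding which groups to leave out, and recurses. Scheduling is a version of this problem with time in place of chance. If all jobs share one window and fill $m$ processors, the jobs running at a uniformly random instant form exactly such a sample.

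Our main contribution is a way to replace the recursion (Algorithm 1). We merge small rates once and merge the complements of large rates once. Almost every resulting group has a rate in $[1/3,2/3]$. Three such groups with distant deadlines can together absorb a rounding error of one processor in either direction. We use them to divide the system into clusters of at most 34 groups, each with an integer number of processors at every moment. A release or deadline then affects only its own cluster. Rebuilding the clusters is charged to the deadlines that have passed.

The scheduler has three further properties. It needs no information about future releases. Its preemption bound holds in every time interval (Theorem 5). It spends $O(\log n)$ amortized operations per job on $n$ tasks (Theorem 6). When releases are known in advance, a separate linear programming argument gives much smaller constants (Section 7).

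### Related Work

Optimal schedulers include Pfair (Baruah et al., 1996), DP-Wrap (Levin et al., 2010), U-EDF (Nelissen et al., 2012) and QPS (Massa et al., 2016). The last three handle sporadic releases, but we know of no per-job bound for them that is independent of the size of the system. EKG (Andersson and Tovar, 2006) and NPS-F (Bletsas and Andersson, 2011) trade utilization for fewer preemptions.

The closest work is RUN (Regnier et al., 2011). Its packing and dual operations are deterministic counterparts of merging and complementing, and they predate the sampler of Alim et al. (2024). In particular, scheduling a group's work, or its idle time, by EDF appears there. SPRINT (Baldovin et al., 2014) extends RUN to sporadic systems with at most two reduction levels. Switching to a simpler rule while some tasks are inactive is an idea used in QPS. Our new ingredients are the lossless split into clusters of bounded size and an invariant that keeps each cluster schedulable under unannounced releases.

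For known jobs, Horn (1974) decides feasibility by network flow. Linear preemption bounds are classical when all jobs share a window (McNaughton, 1959) or a release time (Sahni, 1979). For equal-length jobs with release times, Baptiste et al. (2007) minimize total completion time with $O(mJ)$ preemptions for $J$ jobs, and ask whether $O(J)$ suffice. Our answer counts tight constraints at a vertex of a polytope, a standard technique used, for example, by Lawler and Labetoulle (1978).

## 2. Preliminaries and Problem Formulation

This section fixes the task model, recalls a rounding rule, and defines the cost of a schedule.

### 2.1 Tasks and Schedules

There are $m$ identical processors and $n>m$ tasks; with fewer tasks, each can have its own processor. Task $i$ has utilization $u_i\in(0,1]$, and $\sum_i u_i\le m$. Adding at most $m$ tasks that never release a job, we assume $\sum_i u_i=m$.

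A job $j$ of task $i$ has a nonempty *window* $[r_j,d_j)\subset[0,\infty)$ and needs $u_i(d_j-r_j)$ units of processing inside it. Windows of the same task are disjoint, and every bounded interval contains finitely many releases. The scheduler learns of $j$, and of $d_j$, at time $r_j$.

Sporadic implicit-deadline tasks are the special case in which all windows of a task have the same length. Periodic tasks also leave no gaps between windows. In both cases $u_i\le1$ and $\sum_i u_i\le m$ are necessary for feasibility, so a scheduler that meets all deadlines in our model is optimal.

A job is *admitted* at its release and *discarded* at its deadline. In between it is *current*, even if it has finished. At any instant, discards precede admissions. A task is *active* if it has a current job. We order current jobs by deadline, with ties broken by task index.

A job runs on at most one processor at a time. It is *preempted* when it stops running before it has finished. Our schedules never move a running job, so a job can migrate only when it resumes after a preemption.

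### 2.2 The Wrap-Around Rule

The following rule is due to McNaughton (1959). An *arc* of $[t,D)$ is a half-open interval of the circle obtained by identifying $t$ with $D$.

**Lemma 1.** *Given $f_1,\dots,f_k\in[0,1]$, there are arcs of $[t,D)$ with lengths $f_1(D-t),\dots,f_k(D-t)$ such that every point lies in $\lfloor\sum_b f_b\rfloor$ or $\lceil\sum_b f_b\rceil$ of them.*

The arcs are obtained by laying them end to end around the circle.

### 2.3 Problem Formulation

**Definition 2.** For a closed bounded interval $I$, let $J(I)$ be the number of jobs with $[r_j,d_j]\cap I\neq\emptyset$. A scheduler makes *at most $C$ preemptions per job* if every such $I$ contains at most $C\,J(I)$ preemptions.

We seek an optimal scheduler for which $C$ is an absolute constant. The next example shows that $C$ cannot tend to zero as $m$ grows, and that amortization over jobs is necessary.

**Example 3.** Take $m-1$ tasks of utilization $1$ and one of utilization $1/2$, each with the single window $[0,K)$. Add a task of utilization $1/2$ with windows $[0,1),\dots,[K-1,K)$. An interval longer than $1$ covers more than half of some short window. The long job of utilization $1/2$ therefore never runs for more than one time unit at a stretch. It is preempted at least $K/2-1$ times, and there are $K+m$ jobs in total.

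## 3. Main Results

We first reduce the tasks to groups, and then state the scheduler and its guarantees.

Call task $i$ *light* if $u_i\le1/3$ and *heavy* otherwise. Its *weight* is $\omega_i=u_i$ if it is light and $\omega_i=1-u_i$ if it is heavy. A *group* $G$ is a nonempty set of tasks of one kind with total weight $\omega(G)\le2/3$. Its *rate* is

$$
\mu(G)=\begin{cases}\omega(G)&\text{if $G$ is light},\\ 1-\omega(G)&\text{if $G$ is heavy}.\end{cases}
$$

A group is *balanced* if $\omega(G)>1/3$, which implies $\mu(G)\in[1/3,2/3]$. It is *busy* if all its members are active. The scheduler decides which groups are *served*, and the following two rules determine which jobs run.

**Merging.** If a light group is served, its first unfinished current job runs, if it has one. If it is not served, none of its jobs runs.

**Complement.** If a heavy group is served, all its unfinished current jobs run. Otherwise one member *rests*, and the unfinished current jobs of the other members run. A heavy job $j$ of task $i$ has an *allowance* $\ell_j$, initially $\omega_i(d_j-r_j)$, which decreases at unit speed while $i$ rests. The resting member is an inactive task if the group has one. Otherwise it is the owner of the first current job with positive allowance. We will prove that such a job exists whenever it is needed.

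The heavy groups are built once. Starting from singletons, we merge any two of weight at most $1/3$ until at most one is unbalanced. Define

$$
M=m-\sum_{H\text{ heavy group}}(|H|-1).
$$

Light groups change over time. A light task that belongs to no group is *loose*.

**Lemma 4.** *If at most $M$ groups are served, at most $m$ jobs run. If no task is loose, the rates of all groups sum to $M$. In particular, $M$ is a positive integer.*

The proof is in Appendix A.1. While at most $M$ groups are busy, we can serve all of them. When more are busy, we open an *epoch* $[t,\tau)$, which ends at a deadline chosen at time $t$.

---

**Algorithm 1: The scheduler.**

Initially every light task is loose. At each release or deadline time $t$ that is not strictly inside an epoch:

1. Discard the jobs with deadline $t$. Make every inactive light task loose, and delete empty groups.
2. Admit the jobs released at $t$. A light task that releases a job becomes a singleton group.
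3. While two light groups have weight at most $1/3$, merge them.
4. If at most $M$ groups are busy, serve exactly those groups until the next release or deadline. Otherwise open an epoch by Algorithm 3.

---

**Theorem 5.** *Algorithm 1 is deterministic and online, uses at most $m$ processors, and meets every deadline. It makes at most $332$ preemptions per job.*

**Theorem 6.** *After $O(n\log n)$ preprocessing, Algorithm 1 can compute its schedule on $[0,T]$ with $O(J([0,T])\log n)$ operations, counting arithmetic on real numbers at unit cost.*

The proofs are in Appendices A.6 and A.7. They use three components: an invariant for one group (Section 4), a scheduler for a few groups (Section 5), and the construction of an epoch (Section 6).

## 4. Safe Plans

For each group we maintain a promise of future service. It must cover the group's current jobs and anything its members may release later.

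Fix a group $G$ and a time $t$. Let $a_i$ be the deadline of the current job of task $i$, with $a_i=0$ if $i$ is inactive. Let $w_j$ be the remaining work of job $j$. For $s\ge t$, put

$$
R(s)=\sum_{i\in G:\ a_i\le s}\omega_i,\qquad
W(s)=\sum_{j:\ d_j\le s}w_j,\qquad
L(s)=\sum_{j:\ d_j>s}\ell_j,
$$

where $j$ ranges over the current jobs of $G$. Thus $R(s)$ is the weight reserved for jobs not yet seen. We use $W$ for light groups and $L$ for heavy ones, and write $x_+=\max\{x,0\}$.

**Definition 7.** A *plan* for $G$ is a right-continuous step function $y:[t,\infty)\to[0,1]$ that eventually equals $\mu(G)$. It is *flat* if $y\equiv\mu(G)$. It is *safe at $t$* if, for every $s\ge t$,

$$
y(s)\ge R(s)\quad\text{and}\quad W(s)\le\int_t^s(y-R)\qquad\text{when $G$ is light},\tag{1}
$$

$$
F(s):=\int_s^\infty(1-y-R)_+\le L(s)\qquad\text{when $G$ is heavy}.\tag{2}
$$

Condition (1) says that the unreserved service covers the work due by time $s$. Condition (2) says that the allowances still usable after $s$ cover the unreserved rest.

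**Lemma 8.**

*(a) A safe plan remains safe when a job is discarded or admitted. A job discarded from a light group with a safe plan has finished.*

*(b) The flat plan is safe for a group with no active member. Safety of flat plans is preserved when an inactive task leaves a light group and when two light groups are merged.*

We next let time pass. Suppose the discards and admissions at $t$ have been made. Let $D>t$ be no later than any current deadline of $G$, and suppose that a safe plan $y$ equals a constant $\eta$ on $[t,D)$. Define the *base rate* $\rho$ and the *budget* $x\ge0$ by

$$
\rho=\begin{cases}R(t)&\text{if $G$ is light},\\ 0&\text{if $G$ is heavy and busy},\\ \eta&\text{if $G$ is heavy and not busy},\end{cases}
\qquad x=(\eta-\rho)(D-t).\tag{3}
$$

In the next lemma, safety at $t'$ refers to the state before the discards and admissions at $t'$.

**Lemma 9.** *Let $y$ be safe at $t$, and suppose $G$ has no release or deadline in $(t,t')$.*

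*(a) If $G$ is served throughout $[t,t')$, or is heavy and not busy, then $y$ is safe at $t'$.*

*(b) In the setting of (3), let $t'\le D$. Suppose $G$ is served for a total time $z$ in $[t,t')$, where*

$$
0\le x-z\le(1-\rho)(D-t').\tag{4}
$$

*Then a resting member is available whenever one is needed. The plan that equals*

$$
\eta'=\rho+\frac{x-z}{D-t'}\tag{5}
$$

*on $[t',D)$ and equals $y$ from $D$ on is safe at $t'$. If $t'=D$, no update is needed.*

Lemmas 8 and 9 are proved in Appendices A.2 and A.3.

## 5. Scheduling a Cluster

A *cluster* on $[t_0,\tau)$ is a set of groups together with a *capacity* $c$, a right-continuous step function with nonnegative integer values. It is *admissible* if:

- each group has a plan that is safe at $t_0$ and equals the group's rate from $\tau$ on;
- the plans sum to at most $c$ on $[t_0,\tau)$;
- inside $(t_0,\tau)$, the plans jump only where $c$ jumps.

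The wrap-around rule alone does not schedule a cluster correctly, because it can spend time on jobs that have not arrived.

**Example 10.** Three tasks of utilization $1/3$ share one processor. Two have window $[0,1)$ and the third is inactive. Suppose the arc $[0,1/3)$ goes to the inactive task, which then releases a job with window $[1/3,1)$. The remaining work is $8/9$, but only $2/3$ time units are left.

We therefore use the arcs only as priorities, and give unused time to any group with budget left.

---

**Algorithm 2: Scheduling one cluster.**

Start at $t=t_0$ and repeat until $t=\tau$:

1. Let $D$ be the earliest of $\tau$, the next jump of $c$, and the current deadlines in the cluster. Compute each group's $\eta$, $\rho$ and $x$ as in (3). Assign arcs of lengths $\eta(D-t)$ by Lemma 1.
2. Call a group *hungry* while its service since $t$ is less than $x$. Serve all hungry groups whose arcs contain $t$. Add further hungry groups until $c(t)$ are served or none is left.
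3. Change the served set only as follows. When a group uses up its budget, stop serving it and serve an unserved hungry group, if one exists. When the arc of an unserved hungry group begins, let it replace a served group that is outside its own arc.
4. Stop at $t'$, the earlier of $D$ and the next release in the cluster. If $t'<D$, update all plans by (5). If $t'<\tau$, make the cluster's discards and admissions at $t'$. Set $t=t'$.

---

We call each interval $[t,t')$ a *segment*. The cluster's groups keep their members throughout $[t_0,\tau)$.

**Lemma 11.** *On an admissible cluster of $k$ groups, Algorithm 2 is well defined and serves at most $c(s)$ groups at each time $s$. All plans are safe at the end of every segment, and they are flat at $\tau$. Strictly inside a segment, groups lose service at most $2k$ times in total.*

The proof is in Appendix A.4. Its main point is that the total remaining budget is convex in time. An interruption therefore never increases the sum of the plans.

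## 6. Splitting into Clusters of Bounded Size

By Lemma 11, the cost of a release or deadline is proportional to the size of its cluster. We want small clusters, but their total rates are usually fractional, and there is no spare capacity for rounding them up. We instead round each cluster up for part of the epoch and down for the rest. Three balanced groups in the cluster, its *buffers*, absorb the difference. Set

$$
q=\lceil M/2\rceil,\qquad B=\max\{1,\lfloor M/6\rfloor\}.
$$

---

**Algorithm 3: Opening an epoch at time $t_0$.**

1. List the loose tasks. Repeatedly make a light group from the shortest prefix of weight greater than $1/3$. Any remaining tasks form one last group. Give every group its flat plan.
2. Sort the busy groups by their earliest current deadlines. Let $\tau$ be the earliest current deadline of the $q$-th group.
3. If $B\ge2$, choose $3B$ balanced busy groups of rank at least $q$ as buffers. Deal all groups cyclically into $B$ clusters, buffers first.
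4. Let $\sigma_b$ be the total rate of cluster $b$. Apply Lemma 1 on $[t_0,\tau)$ to the fractional parts of the $\sigma_b$, obtaining arcs $A_b$. Give cluster $b$ the capacity $c_b=\lfloor\sigma_b\rfloor+\mathbf 1_{A_b}$.
5. On $[t_0,\tau)$, change the plan of each buffer $G$ in cluster $b$ to $\mu(G)+(c_b-\sigma_b)/3$.
6. Run Algorithm 2 on each cluster independently until $\tau$.

---

**Lemma 12.** *Suppose Algorithm 1 opens an epoch when the flat plans of all groups are safe. Then Algorithm 3 is well defined, and there are at most $3M+1$ groups. Every cluster is admissible and has at most $34$ groups. Each capacity jumps at most twice in $(t_0,\tau)$, and the capacities sum to $M$ at every moment.*

The proof is in Appendix A.5. Merging and complementing are both needed in Step 5. A rate close to $0$ cannot be lowered by $1/3$, and a rate close to $1$ cannot be raised by $1/3$.

## 7. Extension to Known Release Times

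Advance knowledge of the jobs allows a much smaller constant. The next theorem concerns arbitrary jobs, each with a window and a positive processing time. It assumes no task structure. A *piece* is a maximal interval during which one job runs on one processor.

**Theorem 13.** *If $J\ge1$ jobs can meet their deadlines on $m$ identical processors, they can do so with at most $3J-1$ pieces, and hence at most $2J-1$ preemptions. For rational data, such a schedule can be found in polynomial time. The factor $2$ cannot be replaced by a smaller constant valid for all $m$.*

**Corollary 14.** *Consider $J$ preemptive jobs with release times on identical processors, and any objective that is nondecreasing in the completion times. If an optimal schedule exists, there is one with at most $2J-1$ preemptions.*

This answers the question of Baptiste et al. (2007), without their assumption of equal lengths.

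**Corollary 15.** *For periodic tasks with known first releases and any integer $K\ge1$, there is an optimal scheduler with the following property. It divides time into frames, each containing between $Kn$ and $(K+1)n$ job deadlines, and makes at most $2+3/K$ preemptions per deadline in each frame. For rational data, each frame is computed in time polynomial in $K$ and the size of the frame's data.*

All three statements are proved in Appendix A.8.

## 8. Conclusion, Future Work, and Impact Statement

We showed that sporadic implicit-deadline tasks can be scheduled online at full utilization with a constant number of preemptions per job. Merging and complementing produce groups whose rates can move in both directions. This freedom replaces a tree of logarithmic depth by independent clusters of bounded size.

Two questions remain. First, the best online constant lies between $1/2$ and $332$, and we have not tried to optimize it. Second, our clusters reserve a fixed utilization for each task. We do not know whether a constant bound holds online for arbitrary jobs whose densities sum to at most $m$ at every instant.

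These results are worst-case guarantees in a model where preemptions take no time, and we report no experiments. The constant in Theorem 5 is too large to imply a practical advantage over existing schedulers. Use in a safety-critical system would require an analysis that includes measured overheads.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 4

An unserved light group runs no job, and an unserved heavy group $H$ runs at most $|H|-1$. Serving a group raises its bound by one. This proves the first claim.

For a heavy group, $\sum_{i\in H}u_i=|H|-1+\mu(H)$. For a light group, $\sum_{i\in G}u_i=\mu(G)$. Summing over a partition of all tasks gives $m=(m-M)+\sum_G\mu(G)$. All rates are positive, so $M>0$. ∎

### A.2 Proof of Lemma 8

**(a)** For a light group, (1) at $s=t$ gives $W(t)=0$, so every job with deadline $t$ has finished. Discarding such a job changes neither $R$ nor $W$ on $[t,\infty)$. For a heavy group, a discard changes neither $R$ nor $L$ there.

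Now admit a job of task $i$ with window $[t,d)$. Then $R$ decreases by $\omega_i$ on $[t,d)$ and is unchanged afterwards.

In the light case, $y\ge R$ still holds. The integral in (1) grows by $\omega_i(\min\{s,d\}-t)$. The quantity $W(s)$ grows by $\omega_i(d-t)$ for $s\ge d$ and is otherwise unchanged. Hence (1) holds.

In the heavy case, nothing changes for $s\ge d$. For $s<d$, the quantity $F(s)$ grows by at most $\omega_i(d-s)$, while $L(s)$ grows by $\omega_i(d-t)$. Hence (2) holds.

**(b)** With no active member, $R\equiv\omega(G)$, so the integrands in (1) and (2) vanish for the flat plan, as do $W$ and $L$. For a light group with the flat plan,

$$
y(s)-R(s)=\sum_{i\in G:\ a_i>s}u_i .
$$

Both this expression and $W(s)$ depend only on active members, and both are additive over disjoint groups. ∎

### A.3 Proof of Lemma 9

Primes denote quantities at time $t'$. A light group runs its jobs in deadline order and admits none in $(t,t')$. After service for a total time $z$, we therefore have

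$$
W'(s)=(W(s)-z)_+ .\tag{6}
$$

**(a)** For a light group, $z=t'-t$. Since $0\le y-R\le1$, the integral in (1) decreases by at most $z$ and stays nonnegative. By (6), condition (1) persists. For a heavy group, no allowance changes, so (2) persists.

**(b)** If $t'<D$, then (4) gives $\rho\le\eta'\le1$. We consider three cases.

*Light group.* Here $R=\rho$ on $[t,D)$, so the new plan is at least $R$. For $s<D$ we have $W'(s)=0$. For $s\ge D$, the integral in (1) changes from $x+\int_D^s(y-R)$ to $x-z+\int_D^s(y-R)$. The latter is nonnegative and at least $W(s)-z$. Now apply (6).

*Heavy group that is not busy.* Here $x=z=0$ and the plan is unchanged. An inactive member rests, and part (a) applies.

*Busy heavy group.* Here $\rho=0$, and $R=0$ on $[t,D)$. The total unserved time is $e=t'-t-z$. The upper bound in (4) is equivalent to $e\le(1-\eta)(D-t)$, so

$$
e\le F(t)\le L(t).
$$

Since $L(t)$ is the group's total allowance, a job with positive allowance is available whenever a member must rest. Allowances are spent in deadline order, which gives

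$$
L'(s)=\min\{L(s),\,L(t)-e\}.
$$

We bound $F'(s)$ by each of these two terms. For every $s\ge t'$,

$$
F'(s)\le F'(t')=(D-t')-(x-z)+F(D)=F(t)-e\le L(t)-e .
$$

If $s<D$, then $L(s)=L(t)$, so this also gives $F'(s)\le L(s)$. If $s\ge D$, then $F'(s)=F(s)\le L(s)$. Thus $F'\le L'$. ∎

### A.4 Proof of Lemma 11

We show by induction that the following hold at the start $t$ of each segment:

- the plans are safe and equal the group rates from $\tau$ on;
- they sum to at most $c$ on $[t,\tau)$;
- inside $(t,\tau)$, they jump only at jumps of $c$ or at current deadlines of the cluster.

Admissibility gives the base case. By the third property, every plan is constant on $[t,D)$, so (3) applies. Write $\Delta=D-t$ and $c=c(t)$.

**The service rule.** The values $\eta$ sum to at most the integer $c$. By Lemma 1, each instant lies in at most $c$ arcs. If a hungry group is unserved, then exactly $c$ other groups are served. When its arc begins, at most $c-1$ of those are inside their arcs, so the replacement in Step 3 is possible. Consequently, every hungry group inside its arc is served, and the number of served groups is the smaller of $c$ and the number of hungry groups.

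**Individual budgets.** Imagine running the rule until $D$. The actual segment is a prefix of this run. Suppose a group has received service $z<x$ by time $s\le D$. It has been hungry throughout, so it was served on the whole part of its arc before $s$. Hence $z\ge\eta\Delta-(D-s)$, and

$$
x-z\le(D-s)-\rho\Delta\le(1-\rho)(D-s).
$$

The final bound also holds when $z=x$. This proves (4), so Lemma 9(b) makes the updated plans safe at $t'$. Taking $s=D$ shows that all budgets are used up by $D$.

**The total budget.** Let $X(s)$ be the total remaining budget at time $s$. Its slope is minus the number of served groups. That number never increases, because the set of hungry groups only shrinks. Thus $X$ is convex, and $X(D)=0$. For $t'<D$, it follows that

$$
\sum_G\eta'_G=\sum_G\rho_G+\frac{X(t')}{D-t'}
\le\sum_G\rho_G+\frac{X(t)}{\Delta}=\sum_G\eta_G\le c .
$$

The update changes nothing from $D$ on, and can introduce a later jump only at $D$. Discards and admissions preserve safety by Lemma 8(a). This completes the induction. There are finitely many segments, since each ends at $\tau$, a release, a deadline or a jump of the capacity.

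**Losses of service.** Strictly inside a segment, each loss is caused by an exhausted budget or the beginning of an arc. Each group causes at most one event of each kind. ∎

### A.5 Proof of Lemma 12

**Number of groups.** Light tasks have weight at most $1/3$, so each group formed in Step 1 has weight at most $2/3$. All its members are inactive, so its flat plan is safe by Lemma 8(b).

At most two light groups are unbalanced: one left by Step 3 of Algorithm 1, and one formed from loose tasks. Every other group, light or heavy, has rate at least $1/3$. All rates are positive and sum to $M$. The number $N$ of groups therefore satisfies $N-2<3M$, that is, $N\le3M+1$.

Since $M\le6B+5$, we have $N\le18B+16\le34B$. Each cluster receives at most $34$ groups.

**Existence of buffers.** At least $M+1$ groups are busy. Hence at least $M+2-q=\lfloor M/2\rfloor+2$ have rank at least $q$. At most one busy light group and one heavy group are unbalanced. At least $\lfloor M/2\rfloor$ candidates remain, and $\lfloor M/2\rfloor\ge3B$ when $B\ge2$. In that case each cluster receives exactly three buffers.

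**Capacities.** The fractional parts of the $\sigma_b$ have an integer sum. By Lemma 1, the capacities sum to $M$ at every instant. The indicator of an arc jumps at most twice. Moreover,

$$
|c_b-\sigma_b|\le1,\qquad\int_{t_0}^{\tau}(c_b-\sigma_b)=0.\tag{7}
$$

**Admissibility.** If $B=1$, then $c_1=\sigma_1=M$ and no plan changes. Let $B\ge2$. After Step 5, the plans in cluster $b$ sum to $c_b$ and jump inside $(t_0,\tau)$ only where $c_b$ does. A buffer has rate in $[1/3,2/3]$, so by (7) its plan stays in $[0,1]$. Its integral over $[t_0,\tau)$ is unchanged.

Every member of a buffer is active with deadline at least $\tau$. Hence $R=0$ on $[t_0,\tau)$. For a light buffer, $W(s)=0$ when $s<\tau$, and the integral in (1) is unchanged when $s\ge\tau$. For a heavy buffer, $F(s)$ is unchanged for $s=t_0$ and for $s\ge\tau$. For the remaining $s$,

$$
F(s)\le F(t_0)\le L(t_0)=L(s).
$$

The new plans are therefore safe. ∎

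### A.6 Proof of Theorem 5

**Correctness.** We claim that whenever Algorithm 1 starts Step 1, the flat plans of all groups are safe. This holds initially by Lemma 8(b), and Steps 1–3 preserve it by Lemma 8. For a new light singleton, we apply part (b) before admitting its job and part (a) upon admission.

After Step 3, every light group is busy. If Step 4 serves all busy groups, Lemma 9(a) gives the claim at the next release or deadline. If it opens an epoch, Lemmas 11 and 12 give the claim at $\tau$. Each execution advances to a later release or deadline, so the schedule is defined for all time.

At most $M$ groups are served at any instant, so Lemma 4 bounds the number of running jobs by $m$. A light group has a safe plan at each of its deadlines, so its jobs finish by Lemma 8(a). A heavy job never overdraws its allowance. Its task therefore does not rest for at least $u_i(d_j-r_j)$ time units of the window, and the job finishes too.

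**Causes of preemption.** Fix a closed bounded interval $I$ and put $J=J(I)$. Consider a time $t\in I$ and a group as it stands after all updates at $t$.

Suppose the group was formed at $t$ from $p\ge2$ light groups in Step 3 of Algorithm 1. At most $p\le2(p-1)$ of its jobs were running, so we charge at most two preemptions to each merge.

Any other group has at most one job preempted at $t$. Such a preemption requires one of the following:

1. a segment of the group's cluster starts at $t$;
2. the group loses service strictly inside a segment;
3. an allowance in the group reaches zero.

Indeed, strictly inside a segment there are no admissions or discards. A light group that stays served changes jobs only on a completion. A busy heavy group that stays unserved changes its resting member only when an allowance runs out. Gaining service preempts nothing.

Outside epochs, no active heavy task rests and every light group is served. A new job enters an existing light group there only through a merge. So the list is complete.

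**Merges and allowances.** Consider the number of light groups with an active member. Just before $I$, it is at most the number of current light jobs, all of which are counted by $J$. It rises only at a light release, by at most one, and falls by one at each merge. The number of merges in $I$ is thus at most the number of light jobs counted by $J$.

Each heavy job exhausts its allowance at most once. Merges and cause 3 together account for at most $2J$ preemptions.

**Number of epochs.** An epoch $[t_0,\tau)$ has $q$ jobs that are current at $t_0$ and have deadlines in $(t_0,\tau]$, one in each of the first $q$ busy groups. Distinct epochs give distinct jobs. If $t_0\in I$, these jobs are counted by $J$. At most $J/q$ epochs therefore start in $I$.

At most one epoch starts before $I$ and meets it. Its busy groups of rank at least $q$ contain at least $\lfloor M/2\rfloor+2\ge q$ jobs whose windows cover the epoch. If this epoch exists, then $J\ge q$. In all, at most $2J/q$ epochs meet $I$.

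**Segments.** By Lemma 11, causes 1 and 2 account for at most $3k$ preemptions per segment of a cluster with $k$ groups.

For each cluster, set aside its first segment that meets $I$ and the at most two segments that start at jumps of its capacity. Over one epoch, these segments cost at most

$$
9(3M+1)\le9(6q+1)\le63q.
$$

Over all epochs meeting $I$, they cost at most $126J$.

Every other segment that meets $I$ starts at a release or deadline in $I$ belonging to its own cluster. There are at most $2J$ such segments, and each costs at most $3\cdot34=102$.

The total is at most $2J+126J+204J=332J$. ∎

### A.7 Proof of Theorem 6

Store the active and inactive members of each group in two balanced trees with parent pointers. Store the loose tasks in one more tree. Each node records the following for its subtree: the total weight, the first current job, the first unfinished job, and the first job with positive allowance.

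Insertion, deletion, concatenation, splitting at a given prefix weight, and finding a task's group each take $O(\log n)$ operations. We also maintain the set of busy groups, the unbalanced light groups, and the idle processors. A priority queue holds upcoming deadlines, completions, exhaustions, arc beginnings and segment ends. Remaining work, allowances and budgets are updated only when their consumption starts or stops.

Each release, deadline, merge, completion, exhaustion or change of service then costs $O(\log n)$. Opening an epoch takes $O(M)$ tree operations and one sort of $O(M)$ groups. Closing it takes $O(M)$ concatenations and changes of service. Both cost $O(q\log n)$.

A plan is stored as a list of steps, and a segment changes only the first of them. Since a cluster has at most $34$ groups, a segment costs $O(\log n)$, apart from the job events already counted.

For $I=[0,T]$, Appendix A.6 gives $O(J/q)$ epochs, $O(J)$ segments and $O(J)$ merges. The total is $O(J\log n)$. ∎

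### A.8 Proofs of Theorem 13 and Its Corollaries

We use the following result of Horn (1974). If a finite set of jobs with release times and deadlines is feasible on identical processors, a maximum flow computation yields a feasible schedule with polynomially many pieces. For rational data this takes polynomial time.

**Upper bound in Theorem 13.** Take a feasible schedule with $P$ pieces. Fix each piece's job and processor, and fix the order of the pieces within each job and on each processor. Treat the $2P$ endpoints as variables, subject to:

- (i) each piece has nonnegative length;
- (ii) each piece ends no later than the next piece of its job starts;
- (iii) each piece ends no later than the next piece on its processor starts;
- (iv) each job's first piece starts no earlier than its release, and its last piece ends no later than its deadline;
- (v) the lengths of each job's pieces sum to its processing time.

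These constraints define a nonempty bounded polytope, and each of its points is a feasible schedule. Move to a vertex.

If a constraint of type (i) is tight, delete the empty piece. Otherwise, suppose a constraint of type (ii) is tight, so that one piece of a job ends at the time $t$ when its next piece starts. Neither processor involved has a piece with $t$ in its interior. If the two processors differ, exchange their schedules from $t$ on. The two pieces now join. In both cases $P$ decreases, and we repeat with the new schedule.

Eventually we reach a vertex where no constraint of type (i) or (ii) is tight. A vertex has at least $2P$ tight constraints. There are at most $P-1$ constraints of type (iii), $2J$ of type (iv), and $J$ of type (v). Hence

$$
2P\le P-1+3J,
$$

so $P\le3J-1$. The last piece of each job ends in a completion, which leaves at most $2J-1$ preemptions.

Starting from Horn's schedule, there are polynomially many rounds. Each finds a vertex of a linear system with coefficients in $\{0,\pm1\}$ whose right-hand sides are zero or input numbers. The procedure therefore takes polynomial time.

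**Lower bound in Theorem 13.** Take $m$ long jobs with window $[0,2K+1)$ and processing time $K+1$. For $k=1,\dots,K$, add $m+1$ short jobs with window $[2k-1,2k)$ and processing time $m/(m+1)$. This instance is feasible by Lemma 1.

The short jobs fill all processors during their windows. Every long job must run at all other times, and so is preempted $K$ times.

At each instant of a short window, exactly one of its $m+1$ jobs is not running. Each of them is not running for a positive amount of time. A job that is never preempted must therefore be the one not running at the beginning of the window, or the one not running at its end. At least $m-1$ of these jobs are preempted.

There are at least $(2m-1)K$ preemptions for $(m+1)K+m$ jobs. The ratio tends to $2$ as $m$ and $K$ grow. ∎

**Proof of Corollary 14.** Use the completion times of an optimal schedule as deadlines and apply Theorem 13. No completion time increases. ∎

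**Proof of Corollary 15.** Put $b_0=0$. Let $b_{k+1}$ be the first time at which the number $J_k$ of jobs with deadlines in $(b_k,b_{k+1}]$ is at least $Kn$. At most $n$ jobs share a deadline, so $J_k<(K+1)n$.

At most $J_k+n$ windows meet $[b_k,b_{k+1})$. Restrict each of them to this frame, and require $u_i$ times its restricted length as processing. The resulting instance is feasible: apply Lemma 1 between consecutive window endpoints. Summed over frames, every job receives its full processing time.

By Theorem 13, the frame has a schedule with at most $3(J_k+n)$ pieces. Exactly $J_k$ of them complete an original job. The number of preemptions in $(b_k,b_{k+1}]$ is thus at most $2J_k+3n\le(2+3/K)J_k$. ∎

## References

K. Alim, H. Wang, O. Gulati, A. Srivastava, and N. Azizan. Differentially private synthetic data generation for relational databases. arXiv:2405.18670, 2024.

B. Andersson and E. Tovar. Multiprocessor scheduling with few preemptions. In *RTCSA*, 2006.

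A. Baldovin, G. Nelissen, T. Vardanega, and E. Tovar. SPRINT: Extending RUN to schedule sporadic tasks. In *RTNS*, 2014.

P. Baptiste, P. Brucker, M. Chrobak, C. Dürr, S. A. Kravchenko, and F. Sourd. The complexity of mean flow time scheduling problems with release times. *Journal of Scheduling*, 10, 2007. arXiv:cs/0605078.

S. K. Baruah, N. K. Cohen, C. G. Plaxton, and D. A. Varvel. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15, 1996.

K. Bletsas and B. Andersson. Preemption-light multiprocessor scheduling of sporadic tasks with high utilisation bound. *Real-Time Systems*, 47, 2011.

W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 1974.

E. L. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *Journal of the ACM*, 25, 1978.

G. Levin, S. Funk, C. Sadowski, I. Pye, and S. Brandt. DP-FAIR: A simple model for understanding optimal multiprocessor scheduling. In *ECRTS*, 2010.

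C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20, 1973.

E. Massa, G. Lima, P. Regnier, G. Levin, and S. Brandt. Quasi-partitioned scheduling: Optimality and adaptation in multiprocessor real-time systems. *Real-Time Systems*, 52, 2016.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6, 1959.

G. Nelissen, V. Berten, V. Nélis, J. Goossens, and D. Milojevic. U-EDF: An unfair but optimal multiprocessor scheduling algorithm for sporadic tasks. In *ECRTS*, 2012.

P. Regnier, G. Lima, E. Massa, G. Levin, and S. Brandt. RUN: Optimal multiprocessor real-time scheduling via reduction to uniprocessor. In *RTSS*, 2011.

S. Sahni. Preemptive scheduling with due dates. *Operations Research*, 27, 1979.
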